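# ON THE NUMBERS THAT OCCUR AS THE CONSTANT TERM OF THE MINIMAL TOTAL EXPECTED COST IN A MARKOV DECISION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hordijk, Schweitzer and Tijms gave conditions under which the minimal expected cost over $n$ epochs, less $n$ times the minimal average cost, converges. This paper asks which numbers can be the limit under their conditions. For finite models with rational data it is proved that every real algebraic number occurs, and that three states suffice for a transcendental limit. For denumerable models in which each state has finitely many successors and the data are rational and given by an algorithm, the limits are exactly the weakly computable numbers. Without the unichain condition they are exactly the limits of computable sequences.

## 1. INTRODUCTION

This paper is about the number
$$L(i)=\lim_{n\to\infty}\{v_n(i)-ng\},$$
where $v_n(i)$ is the minimal expected cost over $n$ epochs from state $i$ and $g$ is the minimal average cost. Hordijk, Schweitzer and Tijms (1975) proved that this limit exists in a large class of denumerable state models. Their proof compares limit points and does not produce the value. We ask which values are possible under their assumptions.

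In a finite model with rational data, the numbers $v_n(i)$, $g$ and $L(i)-L(j)$ are all rational, and one might expect the same of $L(i)$. We shall show that *every real algebraic number* is such a limit. A number of degree $m$ can be obtained with two actions and $2m+1$ states. The limit is always rational for two states, but it can be transcendental for three. We do not determine all the transcendental numbers that occur.

For denumerable models that are effective, in the sense of section 2, we give a complete answer. The limits are exactly those of computable sequences of bounded variation. If the unichain assumption is removed, they are exactly those of arbitrary convergent computable sequences. The main step is to show that $v_n(r)-ng$ has bounded variation whenever $r$ is aperiodic and positive recurrent under a policy obtained from the optimality equation.

For finite models, the existence of the limit goes back to Brown (1965) and Lanery (1967), among others. Schweitzer and Federgruen (1977 and 1979) found exact conditions for convergence and proved that it is geometric. Further convergence theorems for denumerable models are in Sennott (1991) and Aviv and Federgruen (1999). Balaji et al. (2019) determined the complexity of the problem with a given horizon. Varonka and Watanabe (2025) studied exact questions about the iterates when the limit is a unique, rational fixed point. Asadi and Chatterjee (2026) obtained all real algebraic numbers as values of absorbing games, where two players randomize simultaneously. We know of no earlier study of the possible values of $L$.

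Our algebraic construction uses de Casteljau's subdivision of Bernstein polynomials. Lane and Riesenfeld (1981) applied this subdivision to locate extrema, and Goldman (1985) interpreted it by Markov chains. The obstacle here is that dynamic programming minimizes in each state separately, whereas subdivision requires one choice for all states. We remove it by a theorem of Ridout (1957) on Diophantine approximation. The transcendental example is an application of Luca, Ouaknine and Worrell (2022). The result on bounded variation extends to controlled systems a property of Markov chains found in Erdős, Feller and Pollard (1949) and Pitman (1974).

Section 2 gives the model and the known facts that we need. Finite models are treated in section 3 and denumerable models in section 4.

## 2. MODEL

At epoch $n$ the system occupies a state $X_n$ in a finite or denumerable set $I$. In state $i$ an action $a$ is taken from a finite set $A(i)$. It costs $c(i,a)$ and sends the system to state $j$ with probability $p_{ij}(a)$. The costs are bounded below. We write $F$ for the set of nonrandomized stationary policies and $P(f)$ for the transition matrix of $f\in F$. Put
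$$Tu(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_{j\in I}p_{ij}(a)u(j)\Big\},\qquad v_n=Tv_{n-1}\quad(n\ge1).\tag{1}$$
Here the salvage cost $v_0$ is a given function for which the sums in (1) are finite and bounded below.

The following are the assumptions of Hordijk, Schweitzer and Tijms.

**Assumption 1.** (i) The equation $Tv=g+v$ holds, with absolutely convergent sums, for some real number $g$ and real function $v$. (ii) For each policy and initial state, $Ev(X_n)$ is finite and is $o(n)$.

Let $F^*$ consist of the policies in $F$ that attain the minimum in $Tv$ at every state. Under assumption 1, $g$ is the minimal average cost and all policies in $F^*$ are average cost optimal.

**Assumption 2.** $\sup_i|v_1(i)-v(i)|<\infty$.

**Assumption 3.** For each $f\in F$, the Cesàro limit of the powers of $P(f)$ has row sums one.

**Assumption 4.** No policy in $F^*$ has a periodic positive recurrent state.

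**Assumption 5.** No average cost optimal policy in $F$ has two disjoint closed sets.

Adding a constant to $v$ affects none of these assumptions. Let $e_n=v_n-ng-v$. We shall use three results of Hordijk, Schweitzer and Tijms, namely their lemma 1 with its proof, their lemma 3 and their theorem 2.

**(A)** Under assumptions 1(i) and 2, the number $N=\sup_i|e_1(i)|$ is finite, and $|e_n|\le N$ and $e_{n+1}\le P(f)e_n$ for all $n\ge1$ and $f\in F^*$.

**(B)** Under assumptions 1, 3 and 5, if $Tw=g+w$ and $w-v$ is bounded, then $w-v$ is constant.

**(C)** Under assumptions 1(i) and 2–4, the finite limit $L(i)$ exists for all $i$. Under assumptions 1–5, $L-v$ is constant.

A model is *rational* if all $c(i,a)$, $p_{ij}(a)$ and $v_0(i)$ are rational. A rational model on $I=\{0,1,\dots\}$ is *effective* if each state has finitely many successors and an algorithm, on input $i$, lists $A(i)$, the costs $c(i,a)$, the nonzero $p_{ij}(a)$ and $v_0(i)$. In an effective model $v_n(i)$ can be calculated exactly from $n$ and $i$. Nothing is assumed about the computability of $g$ or $v$.

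Our examples will have zero one-step costs and a bounded salvage cost. Assumptions 1 and 2 then hold with $g=0$ and $v=0$, and $F^*=F$.

Each such example can be turned into one with zero salvage cost by adding one state. Let $h$ be the old salvage cost and $i_0$ the initial state. Put $c(i,a)=\sum_jp_{ij}(a)h(j)-h(i)$, and add a state that leads to $i_0$ at cost $h(i_0)$. The new minimal costs are $v_n-h$ on the old states and $v_{n-1}(i_0)$ at the added state. Assumptions 1 and 2 hold with $g=0$ and with $v$ equal to $-h$ on the old states and to zero at the added state. The other assumptions are unaffected.

## 3. THE LIMIT FOR A FINITE STATE SPACE

For $d\ge1$, let $M_d$ be the following model. The states are $0,1,\dots,d$, the actions are $0$ and $1$, and all one-step costs are zero. In state $i$ we choose an action and then toss $i$ fair coins. If $Z$ heads appear, the next state is $Z$ under action $0$ and $d-Z$ under action $1$. Write $P_0$ and $P_1$ for the two transition matrices, so that $Tu=\min(P_0u,P_1u)$, state by state.

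This model satisfies assumptions 1–5 for every $v_0$. Indeed, under any $f\in F$ each state leads in one step with positive probability to $0$ or to $d$, and $d$ leads to every state. Hence there is one recurrent class, and it contains $0$. This class is aperiodic, since either $0$ is absorbing or the class contains $d$, which leads to itself.

To a function $u$ on the states we attach the polynomial
$$\hat u(t)=\sum_{i=0}^d\binom di t^i(1-t)^{d-i}u(i).$$
The map $u\mapsto\hat u$ is a linear bijection onto the polynomials of degree at most $d$. It preserves constants, and $u$ is rational exactly when $\hat u$ has rational coefficients.

If the state is binomially distributed with parameters $d$ and $t$, then $Z$ is binomially distributed with parameters $d$ and $t/2$. Therefore
$$\widehat{P_0u}(t)=\hat u(t/2),\qquad \widehat{P_1u}(t)=\hat u(1-t/2).\tag{2}$$
For $1\le k\le d$, let $w_k(i)=\binom{d-i}{k}\big/\binom dk$. Then
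$$\hat w_k(t)=(1-t)^k,\qquad 0\le w_k\le w_1.\tag{3}$$
To see this, note that $w_k(i)$ is the probability that $k$ objects drawn without replacement from $d$ avoid $i$ marked ones.

Now let $Q$ be a real polynomial of degree at most $d$, and let $J_0$ be a compact interval of positive length. Define intervals $J_n=[x_n-\rho_n,x_n+\rho_n]$ by bisection: $J_{n+1}$ is the left half of $J_n$ if $Q'(x_n)\ge0$, and the right half otherwise.

**Lemma 1.** *Suppose that*
$$|Q'(x_n)|\ \ge\sum_{k=3,5,\dots}\frac{|Q^{(k)}(x_n)|}{k!}\,\rho_n^{\,k-1}\qquad\text{for all }n\ge0.\tag{4}$$
*In $M_d$, choose the salvage cost such that $\hat v_0(t)=Q(x_0+\rho_0(2t-1))$. Then $L(i)=\min_{x\in J_0}Q(x)$ for all $i$.*

**Proof.** We show by induction that
$$\hat v_n(t)=Q\big(x_n+\sigma_n\rho_n(2t-1)\big)\qquad\text{with }\sigma_n\in\{1,-1\},\tag{5}$$
and that $Q$ has the same minimum on $J_n$ as on $J_0$. Both statements hold for $n=0$. Assume them for $n$.

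By (2), the functions $P_0v_n$ and $P_1v_n$ are, in some order, the functions $u^-$ and $u^+$ defined by
$$\hat u^{\pm}(t)=Q\big(x_n\pm\rho_n(1-t)\big).$$
Observe that $\hat u^-$ has the form (5) for the left half of $J_n$, with sign $1$. Likewise $\hat u^+$ has this form for the right half, with sign $-1$. Taylor's formula and (3) give
$$u^+-u^-=2\rho_n\Big\{Q'(x_n)w_1+\sum_{k=3,5,\dots}\frac{Q^{(k)}(x_n)}{k!}\rho_n^{\,k-1}w_k\Big\}.\tag{6}$$
By (3) and (4), the sum in (6) is at most $|Q'(x_n)|w_1$ in absolute value. Thus $u^-\le u^+$ in every state if $Q'(x_n)\ge0$, and $u^+\le u^-$ in every state otherwise. Accordingly $v_{n+1}=u^-$ or $v_{n+1}=u^+$, which proves (5) for $n+1$.

An inequality between $u^-$ and $u^+$ carries over to their polynomials on $[0,1]$. Hence the minimum of $Q$ on $J_n$ is attained in $J_{n+1}$. This completes the induction.

The intervals shrink to a point $\xi$, and $Q(\xi)=\min_{J_0}Q$ by continuity. By (5), $\hat v_n$ converges coefficientwise to the constant $Q(\xi)$. So $v_n(i)\to Q(\xi)$ for all $i$. ∎

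For $d=2$, condition (4) is always satisfied. Hence in $M_2$ the limit is $\min_{[0,1]}\hat v_0$ for every salvage cost. In particular, $v_0=(y,0,z)$ with $y,z>0$ gives $L=yz/(y+z)$. Thus the limit need not be piecewise linear in $v_0$, although every $v_n$ is.

For $d=3$ the states may disagree. With $v_0=(5,0,2,4)$, state $0$ prefers action $1$ at the first step, while state $1$ prefers action $0$. The next example shows how arithmetic can prevent such disagreement at every step.

**Example.** In $M_3$, let $v_0=(1,0,0,2)$. This corresponds to $Q(x)=x^3-6x+6$ and $J_0=[1,2]$, since $Q(1+t)=(1-t)^3+2t^3$. Condition (4) reads $3|x_n^2-2|\ge\rho_n^2$. Both $x_n/\rho_n$ and $1/\rho_n$ are integers, so $(x_n^2-2)/\rho_n^2$ is an integer. It is nonzero because $\sqrt2$ is irrational. Hence (4) holds, and
$$L(i)=Q(\sqrt2)=6-4\sqrt2\qquad\text{for all }i.$$

We now come to the main result for finite models.

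**Theorem 1.** *Let $\alpha$ be a real algebraic number of degree $m$. Then there is a rational salvage cost for $M_{2m}$ such that $L(i)=\alpha$ for all $i$.*

**Proof.** For $m=1$ take $v_0=\alpha$. Let $m\ge2$, and let $\varphi$ be the minimal polynomial of $\alpha$. Since $\varphi'(\alpha)$ is a nonzero element of $\mathbb Q(\alpha)$, there is a rational polynomial $\psi$ of degree less than $m$ with $\psi(\alpha)\varphi'(\alpha)=1$. For a positive integer $K$, put
$$Q(x)=x-\psi(x)\varphi(x)+K\varphi(x)^2.$$
This rational polynomial has degree $2m$, and
$$Q(\alpha)=\alpha,\qquad Q'(\alpha)=0,\qquad Q''(\alpha)=2K\varphi'(\alpha)^2-(\psi\varphi)''(\alpha).$$
Fix $K$ so large that $Q''(\alpha)\ge2$. Then $\alpha$ has a bounded neighbourhood in which
$$Q'(x)/(x-\alpha)\ge1\qquad(x\ne\alpha).\tag{7}$$

We use the following case of the theorem of Ridout (1957). If $\alpha$ is a real irrational algebraic number and $\varepsilon>0$, then only finitely many fractions $z/q$, with $z$ an integer and $q$ a power of $2$, satisfy $|\alpha-z/q|<q^{-1-\varepsilon}$.

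Let $D_l$ be the interval of the form $[z2^{-l},(z+1)2^{-l}]$, with $z$ an integer, that contains $\alpha$. Its half-length is $\rho=2^{-l-1}$, and its midpoint $x$ is a reduced fraction with denominator $1/\rho$. By (7) and Ridout's theorem with $\varepsilon=1/2$,
$$|Q'(x)|\ge|x-\alpha|\ge\rho^{3/2}$$
for all large $l$. On the other hand, the right side of (4), evaluated at $x$ and $\rho$, is $O(\rho^2)$. So we can choose $l_0$ such that, for every $l\ge l_0$, relation (7) holds on $D_l$ and the inequality in (4) holds for $D_l$.

Take $J_0=D_{l_0}$. By (7), bisection always selects the half containing $\alpha$. Hence $J_n=D_{l_0+n}$, and lemma 1 applies. The salvage cost is rational because $Q$ and the end points of $J_0$ are. Finally, (7) gives $\min_{J_0}Q=Q(\alpha)=\alpha$. ∎

**Remark 1.** Ridout's theorem gives no bound for $l_0$. With $m(m+2)$ states it can be replaced by Liouville's elementary inequality $|\alpha-z/q|\ge\kappa q^{-m}$, where $\kappa>0$ is explicit.

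Consider the map $Q\mapsto(Q(\alpha),\dots,Q^{(m+1)}(\alpha))$ from the rational polynomials of degree less than $m(m+2)$ to $\mathbb Q(\alpha)^{m+2}$. It is injective, since a polynomial in its kernel is divisible by $\varphi^{m+2}$. By comparison of dimensions it is bijective. So we can take
$$Q(x)=\alpha+(x-\alpha)^2+O\big((x-\alpha)^{m+2}\big).$$
On $D_l$, for large $l$, the left side of (4) is then at least $\kappa\rho^m$, while the right side is $O(\rho^{m+1})$.

**Remark 2.** In the example, (4) is strict, so the minimizing action in each of the states $0,1,2$ is unique at every horizon. By following the signs $\sigma_n$, we find that for $n\ge2$ it is action $0$ exactly when the binary digits of $\sqrt2$ in places $n-1$ and $n$ after the point agree.

The next theorem shows that an irrational limit requires ties in the optimality equation and at least three states.

**Theorem 2.** *(i) Consider a finite rational model satisfying assumptions 1–5. If $F^*$ has one element, or if there are at most two states, then $L(i)$ is rational for all $i$.*

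*(ii) There is a rational model with three states, two actions and positive transition probabilities, satisfying assumptions 1–5, in which $L(i)$ is transcendental for all $i$.*

**Proof.** (i) Normalize $v$ to vanish at one state, and take $f\in F^*$. By assumption 5, the equations $g+v(i)=c(i,f(i))+P(f)v(i)$ and the normalization determine $g$ and $v$ uniquely. So $g$, $v$ and all $e_n$ are rational.

By (C), $e_n$ tends to a constant $\ell$, and we must show that $\ell$ is rational. Since $v_n=v+ng+\ell+o(1)$, for large $n$ only actions that minimize in $Tv$ can minimize in $Tv_n$. Thus, for some $n_0$,
$$e_{n+1}=\min_{f\in F^*}P(f)e_n\qquad(n\ge n_0).\tag{8}$$

It suffices to show that the minimizing matrices in (8) can be chosen eventually periodic. In that case $e_{n_1+kq}=S^ke_{n_1}$ for all $k\ge0$, for some $n_1$, some $q\ge1$ and some rational stochastic matrix $S$. This matrix has a rational stationary distribution $\pi$, and $\ell=\pi e_{n_1}$.

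Periodicity is clear if $F^*$ has one element or there is one state. For two states $1$ and $2$, put $\delta_n=e_n(1)-e_n(2)$. The minimum in (8) is attained by a fixed policy in $F^*$ that minimizes $p_{11}$ and $p_{21}$ when $\delta_n\ge0$, and by one that maximizes them when $\delta_n<0$. For the policy used, $\delta_{n+1}=(p_{11}-p_{21})\delta_n$. So the sign of $\delta_n$, taken in $\{-1,0,1\}$, determines both the matrix and the next sign. Eventual periodicity follows.

(ii) Let the states be $0,1,2$. Let $P_{ij}$ equal $4/7$, $2/7$ or $1/7$ according as $j-i$ is congruent to $0$, $1$ or $2$ modulo $3$. Put $\eta=(2,-1,-1)/21$. For the actions $a=\pm1$, take zero costs and $p_{ij}(a)=P_{ij}+a\eta_j$. These probabilities are positive, so assumptions 1–5 hold. Moreover,
$$Tu(i)=Pu(i)-\Big|\sum_j\eta_ju(j)\Big|.$$

Let $\omega$ be a primitive cube root of unity. The function $j\mapsto\omega^j$ is an eigenvector of $P$ with eigenvalue $\gamma=(3+\omega)/7$. Also $\sum_j\eta_j=0$ and $\sum_j\eta_j\omega^j=1/7$. Starting from $v_0=(2,-1,-1)$, we obtain by induction
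$$v_n(j)=\gamma^n\omega^j+\bar\gamma^n\bar\omega^j-\frac17\sum_{k=0}^{n-1}|\gamma^k+\bar\gamma^k|.$$
Since $|\gamma|^2=1/7$, it follows that $L(j)=-\frac17\sum_{k\ge0}|\gamma^k+\bar\gamma^k|$.

This sum is transcendental whenever $\gamma$ is algebraic, $0<|\gamma|<1$ and $\gamma/\bar\gamma$ is not a root of unity. This follows from the application after Theorem 1 in Luca, Ouaknine and Worrell (2022), and is a special case of Theorem 3 in Shirmohammadi and Worrell (2025). In our case $\gamma/\bar\gamma+\bar\gamma/\gamma=11/7$ is not an algebraic integer, so $\gamma/\bar\gamma$ is not a root of unity. ∎

## 4. THE LIMIT FOR A DENUMERABLE STATE SPACE

We first strengthen the convergence statement on recurrent states. The model need not be rational or effective for this.

Let $f\in F^*$, and let $r$ be aperiodic and positive recurrent under $f$. Write $p^{(n)}_{ij}$ for the $n$-step transition probabilities of $f$, with $p^{(-1)}_{ij}=0$. Let $\tau$ be the return time to $r$, let $\mu=E\tau$, and put
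$$U=\sum_{n\ge0}\big|p^{(n)}_{rr}-p^{(n-1)}_{rr}\big|.$$
The number $U$ is finite, see Erdős, Feller and Pollard (1949). Indeed, the generating function of the differences is the reciprocal of $\sum_{n\ge0}\Pr\{\tau>n\}z^n$. This series converges absolutely and has no zeros for $|z|\le1$, so Wiener's theorem applies.

**Theorem 3.** *Suppose that assumptions 1(i) and 2 hold. Let $f\in F^*$, and let $r$ be aperiodic and positive recurrent under $f$. Then*
$$\sum_{n\ge1}|v_{n+1}(r)-v_n(r)-g|\le3NU\mu.$$

**Proof.** Let $\pi$ be the stationary distribution of the class of $r$, extended by zero to $I$. For the chain started in $r$, let $q_k(j)$ be the probability that $\tau>k$ and that the state after $k$ steps is $j$. Then $\sum_{k\ge0}q_k(j)=\mu\pi_j$. Decomposition at the last visit to $r$ gives
$$p^{(n)}_{rj}=\sum_{k=0}^np^{(n-k)}_{rr}q_k(j).$$
Consequently,
$$\sum_{n\ge0}\big|p^{(n)}_{rj}-p^{(n-1)}_{rj}\big|\le U\mu\pi_j\qquad\text{for all }j.\tag{9}$$

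Put $z_1=e_1$ and $z_k=e_k-P(f)e_{k-1}$ for $k\ge2$. By (A), these functions are bounded, and $z_k\le0$ for $k\ge2$. Since $\pi P(f)=\pi$, we have $\pi|z_k|=\pi e_{k-1}-\pi e_k$ for $k\ge2$. This telescopes, so
$$\sum_{k\ge1}\sum_j\pi_j|z_k(j)|\le N+2N=3N.\tag{10}$$

From $e_n=\sum_{k=1}^nP(f)^{n-k}z_k$ we get
$$e_{n+1}(r)-e_n(r)=\sum_{k=1}^{n+1}\sum_j\big\{p^{(n+1-k)}_{rj}-p^{(n-k)}_{rj}\big\}z_k(j).$$
The left side equals $v_{n+1}(r)-v_n(r)-g$. Take absolute values, sum over $n$, and apply (9) and (10). ∎

The bound depends on the actions not used by $f$ only through $N$.

At a transient state the series can diverge, even under assumptions 1–5. Take one action and zero costs. Let $0$ be absorbing, and let each $k\ge1$ lead to $k+1$ with probability $k/(k+1)$ and to $0$ otherwise. With $v_0(0)=0$ and $v_0(k)=(-1)^k$ for $k\ge1$, we find $v_n(1)=(-1)^{n+1}/(n+1)$. Such states therefore need a separate argument, which is given in lemma 2.

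We recall three notions. A real number $x$ is *computably approximable* if it is the limit of a computable sequence $\{s_n\}$ of rationals. It is *weakly computable* if the sequence can be chosen with $\sum|s_{n+1}-s_n|<\infty$. It is *computable* if the sequence can be chosen with $|s_n-x|\le2^{-n}$. The weakly computable numbers lie strictly between the other two classes, see Ambos-Spies, Weihrauch and Zheng (2000).

**Lemma 2.** *In an effective model satisfying assumptions 1(i) and 2, the number $g$ is computable. If assumptions 1–5 hold, then $v(i)-v(r)$ is computable for all states $i$ and $r$.*

**Proof.** By (A), there is an integer $C$ with $|v_n(0)/n-g|\le C/n$ for all $n\ge1$. This proves the first statement. Fix a computable sequence of rationals $g_n$ with
$$|g_n-g|\le2^{-n}/n.\tag{11}$$

For the second statement we use the familiar argument that computes a unique solution by compactness. Normalize $v(r)=0$, and choose an integer $K\ge\sup|v-v_1|$. Let $W_n$ be the set of functions $w$ such that $w(r)=0$, $|w-v_1|\le K$ and
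$$|Tw(j)-w(j)-g_n|\le1/n\qquad\text{for }j=0,\dots,n.\tag{12}$$
Then $v\in W_n$.

Only finitely many coordinates of $w$ occur in (12). Once a minimizing action is specified for each $j\le n$, the conditions become linear inequalities with known rational coefficients. Hence
$$a_n=\min_{w\in W_n}w(i)\qquad\text{and}\qquad b_n=\max_{w\in W_n}w(i)$$
can be calculated by finitely many linear programs. They satisfy $a_n\le v(i)\le b_n$.

Choose any $w^n\in W_n$ for $n\ge1$. Each subsequence has a further subsequence that converges pointwise, say to $w$. The sums in (1) are finite, so (12) gives $Tw=g+w$. Also $w-v$ is bounded and vanishes at $r$. By (B), $w=v$.

It follows that $a_n$ and $b_n$ both tend to $v(i)$. We obtain $v(i)$ to any prescribed accuracy by waiting until $b_n-a_n$ is small enough. ∎

We can now determine the set of limits.

**Theorem 4.** *Let $x$ be a real number.*

*(i) There is an effective model satisfying assumptions 1–5 with $L(i)=x$ for some $i$ if and only if $x$ is weakly computable.*

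*(ii) There is an effective model satisfying assumptions 1–4 with $L(i)=x$ for some $i$ if and only if $x$ is computably approximable.*

**Proof.** We first prove necessity. Take $g_n$ as in (11). The sequence $v_n(i)-ng_n$ is computable and tends to $L(i)$. This settles necessity in (ii).

Under assumptions 1–5, choose $f\in F^*$. By assumptions 3 and 4, some state $r$ is aperiodic and positive recurrent under $f$. By (C),
$$L(i)=L(r)+v(i)-v(r).$$
Lemma 2 gives a computable sequence of rationals $y_n$ within $2^{-n}$ of $v(i)-v(r)$. The computable sequence $v_n(r)-ng_n+y_n$ tends to $L(i)$. By theorem 3 and (11), it has bounded variation. So $L(i)$ is weakly computable.

For sufficiency in (i), let $\{s_k\}$ be a computable sequence of rationals of bounded variation that tends to $x$. We may take $s_0=0$. Put $\mu_0=2$ and, for $k\ge1$,
$$l_k=1+\big\lfloor2^k\mu_{k-1}|s_k-s_{k-1}|\big\rfloor,\qquad\mu_k=\mu_{k-1}+2^{-k}l_k,$$
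$$h_k=\frac{\mu_ks_k-\mu_{k-1}s_{k-1}}{\mu_k-\mu_{k-1}}=s_k+\frac{\mu_{k-1}(s_k-s_{k-1})}{2^{-k}l_k}.$$
Then
$$|h_k|\le|s_k|+1.\tag{13}$$
Also $\mu_k\le\mu_{k-1}(1+|s_k-s_{k-1}|+2^{-k})$, so $\mu_k$ increases to a finite limit $\mu_\infty$.

Consider a Markov chain with main states $1,2,\dots$ and, for each $k$, a corridor of $l_k$ further states. From main state $k$ the chain moves with equal probabilities to main state $k+1$ and to the first state of corridor $k$. It passes through the corridor one state at a time and then returns to main state $1$.

This chain is irreducible. Between successive visits to main state $1$, it spends on average $2$ epochs in the main states and $2^{-k}l_k$ epochs in corridor $k$. Hence it is positive recurrent, and corridor $k$ has stationary probability $(\mu_k-\mu_{k-1})/\mu_\infty$. Replace the transition matrix by its average with the identity matrix. This makes the chain aperiodic and preserves the stationary distribution.

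Take one action and zero one-step costs. Let the salvage cost be $0$ on the main states and $h_k$ on corridor $k$. It is bounded by (13). After numbering the states, we have an effective model satisfying assumptions 1–5, and
$$L(i)=\frac1{\mu_\infty}\sum_{k\ge1}(\mu_k-\mu_{k-1})h_k=\frac1{\mu_\infty}\lim_{k\to\infty}\mu_ks_k=x.$$

It remains to prove sufficiency in (ii). By (i) we may suppose that $x$ is irrational. Since an integer can be added to the salvage cost, we may also suppose that $0<x<1$. Let $\{s_k\}$ be a computable sequence of rationals tending to $x$. For $m\ge1$, put $s^{(m)}_0=0$ and
$$s^{(m)}_k=\lfloor2^ms_k\rfloor\bmod2\qquad(k\ge1).$$
Since $x$ is irrational, $s^{(m)}_k$ equals the $m$-th binary digit $\beta_m$ of $x$ for all large $k$. In particular, each sequence $s^{(m)}$ has bounded variation. The preceding construction yields chains $C_m$ with limits $\beta_m$. A single algorithm describes all of them, and by (13) their salvage costs are bounded by $2$.

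Take the disjoint union of these chains, and add states $1',2',\dots$ with zero costs. From $m'$ move with equal probabilities to $(m+1)'$ and to main state $1$ of $C_m$. From every state an aperiodic positive recurrent class is reached with probability one. So this effective model satisfies assumptions 1–4. By bounded convergence,
$$L(1')=\sum_{m\ge1}2^{-m}\beta_m=x.$$
This completes the proof. ∎

**Remark 3.** The models constructed for theorem 4 have only one action. Thus, among effective models satisfying assumptions 1–5, optimization produces no limits beyond those of uncontrolled chains. Among finite rational models the situation is different. By theorem 2 one action gives only rational limits, while by theorem 1 two actions give every real algebraic number.

## REFERENCES

Ambos-Spies, K., Weihrauch, K. and Zheng, X. (2000). Weakly computable real numbers. *J. Complexity* 16, 676–690.

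Asadi, A. and Chatterjee, K. (2026). Values of absorbing recursive games express all real algebraic numbers. arXiv:2609.11583.

Aviv, Y. and Federgruen, A. (1999). The value iteration method for countable state Markov decision processes. *Oper. Res. Lett.* 24, 223–234.

Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A. and Shirmohammadi, M. (2019). On the complexity of value iteration. *Proc. ICALP 2019*; arXiv:1807.04920.

Brown, B. W. (1965). On the iterative method of dynamic programming on a finite space discrete time Markov process. *Ann. Math. Statist.* 36, 1279–1285.

Erdős, P., Feller, W. and Pollard, H. (1949). A property of power series with positive coefficients. *Bull. Amer. Math. Soc.* 55, 201–204.

Goldman, R. N. (1985). Markov chains and computer-aided geometric design, Part II: Examples and subdivision matrices. *ACM Trans. Graphics* 4, 12–40.

Hordijk, A., Schweitzer, P. J. and Tijms, H. C. (1975). The asymptotic behaviour of the minimal total expected cost for the denumerable state Markov decision model. *J. Appl. Prob.* 12, 298–305. Results are numbered here as in Report BW 35/74, Mathematisch Centrum, Amsterdam.

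Lane, J. M. and Riesenfeld, R. F. (1981). Bounds on a polynomial. *BIT* 21, 112–117.

Lanery, E. (1967). Étude asymptotique des systèmes markoviens à commande. *Rev. Française Informat. Recherche Opérationnelle* 1, no. 5, 3–56.

Luca, F., Ouaknine, J. and Worrell, J. (2022). On the transcendence of a series related to Sturmian words. arXiv:2204.08268.

Pitman, J. W. (1974). Uniform rates of convergence for Markov chain transition probabilities. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 29, 193–227.

Ridout, D. (1957). Rational approximations to algebraic numbers. *Mathematika* 4, 125–131.

Schweitzer, P. J. and Federgruen, A. (1977). The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Math. Oper. Res.* 2, 360–381.

Schweitzer, P. J. and Federgruen, A. (1979). Geometric convergence of value-iteration in multichain Markov decision problems. *Adv. Appl. Prob.* 11, 188–217.

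Sennott, L. I. (1991). Value iteration in countable state average cost Markov decision processes with unbounded costs. *Ann. Oper. Res.* 28, 261–271.

Shirmohammadi, M. and Worrell, J. (2025). Positivity of second-order nearly linearly recurrent sequences. arXiv:2508.00944.

Varonka, A. and Watanabe, K. (2025). On piecewise affine reachability with Bellman operators. arXiv:2502.19923.
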